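# Ultrahigh dimensional feature screening for the individual equations of a simultaneous equation additive model

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask which of $p$ predictors enter which equation of a simultaneous equation additive model with $q$ responses. The coefficient matrix and the exclusion restrictions are unknown, and feedback and correlated errors are allowed. Suppose that each predictor enters at most $r$ equations, through linearly independent functions. Then the active sets of all equations are identified up to order, without valid instruments, by ranks that involve at most $\lfloor\log_2r\rfloor+2$ predictors at a time. Under sparse Riesz, sub-Gaussian and sparsity conditions, with smoothness $\alpha\ge1$ and $q=o(n)$, a polynomial-time procedure recovers all these sets once the squared signal exceeds a constant multiple of $\sqrt{\log(2r)}\,\tau$, where

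$$\tau=\Big(\frac{q+\log p}{n^2}\Big)^{2\alpha/(4\alpha+1)}+\frac{\sqrt{(q+\log p)\log p}}{n}.$$

At level $\tau/16$ no procedure can screen even one active predictor, so the rate is minimax for bounded $r$. If only some equations have linearly independent components, a second procedure places their active sets in a short list, at a signal level of order $r^8\tau$.

**KEYWORDS** Feature screening; additive model; multivariate response; simultaneous equations; invalid instruments; minimax rate

**AMS SUBJECT CLASSIFICATIONS** 62G08; 62H20; 62C20

## 1. Introduction

Studies of gene regulation and of economic systems record many responses together with a very large number of candidate predictors. Sure independence screening [1] reduces such problems to a manageable size. It was extended to nonlinear effects through generalized correlation [2] and marginal spline regression [3], and to multivariate response through distance correlation [4] and projection [5]. Liu, Li and Zhang [6] combined these lines for the additive model with multivariate response. They proved sure screening under a marginal signal condition, with fewer than $n^{1/8}$ responses.

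These methods find the predictors that affect some response. When the responses act on one another, an effect on one of them spreads through the system, and the scientific question is where each predictor acts directly. In their Example 6, Liu, Li and Zhang [6] introduced the model for this situation, the simultaneous equation additive model. They treated it as a misspecification and looked only for the union of the active sets. Screening each response separately does not separate the equations either, because it finds total effects.

The obstacle is identification, since any invertible combination of the equations is another system with the same distribution. The classical solution assumes known exclusion restrictions [7], but these are exactly what screening has to find. Methods for large systems require a valid instrument for every response, that is, a predictor entering its equation only. The instruments are known in [8]. They are unknown in [9–11], where the system must be acyclic. In particular, Zou, Li and Lin [11] allow nonlinear effects and confounding, but assume independent predictors and a valid instrument for each response. The method of [12] allows cycles and unknown targets, but needs uncorrelated shift interventions. In a linear system, finding the sparsest equivalent system is the NP-hard matrix sparsification problem [13].

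In this paper we show that additive models admit a different solution. The identifying assumption is that a predictor which enters several equations does so through linearly independent functions. We obtain the following results.

1. The active sets of all equations are identified up to order, whatever their pattern, by ranks that involve only logarithmically many predictors at a time. The same holds when some responses are unrecorded, provided small sets of equations act on the recorded ones in linearly independent directions (Theorem 1).
2. Under the regularity conditions of Section 2.5, these sets are recovered exactly in polynomial time, with correlated predictors and no marginal signal condition (Theorems 2 and 3).
3. An equation with linearly independent components can still be screened when the other equations violate the assumption, provided all active predictors are detectable (Theorem 4).
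4. If each predictor enters a bounded number of equations, the signal needed in 2 and 3 is, up to a constant, that needed to screen one active predictor (Theorem 5).

Several ideas come from earlier work. Nonlinearity is used to handle invalid instruments for a single treatment effect in [14]. Lachapelle et al. [15] identify latent factors up to a graph-preserving mixing under a related linear independence condition, and Theorem 1(b) is the counterpart of their result. Closest to our use of ranks, Lee, Jin and Aragam [16] recover unknown intervention targets from dimensions of intersections of column spaces. They assume noiseless injective mixing and separating interventions, and use all subsets of logarithmically many environments. Our reconstruction step combines the learning of coverage functions [17] with the halving argument of [18]. For $q=1$, $\tau$ is the known selection rate in white noise; see [19,20]. To our knowledge, finite-sample recovery of the equations in model (1) below without valid instruments, and its minimax rate, are new.

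Section 2 gives the procedures and their theoretical properties. Section 3 works through examples, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2. Equation-wise generalized correlation screening (EGCS)

We observe $n$ independent copies of $(x,y)\in[0,1]^p\times\mathbb R^q$ from the model

$$\Gamma^\top y=\mu_0+\sum_{j=1}^p m_j(x_j)+\varepsilon,\qquad E(\varepsilon\mid x)=0. \tag{1}$$

Here $\Gamma=(\gamma_1,\dots,\gamma_q)$ is an unknown invertible matrix and $m_j=(m_{1j},\dots,m_{qj})^\top$. The coordinates of $\varepsilon$ may be dependent. Solving for $y$ gives

$$y=\mu+\sum_{j=1}^p f_j(x_j)+e,\qquad f_j=Bm_j,\qquad E(e\mid x)=0, \tag{2}$$

with $B=\Gamma^{-\top}$. We also allow (2) with $K$ equations and a general $q\times K$ matrix $B$. The case $K>q$ arises when some responses of a larger system are unrecorded.

All components lie in $L^2[0,1]$, with norm $\|\cdot\|_2$, and integrate to zero. The active set of the $k$th equation is $\mathcal M_k=\{j:m_{kj}\neq0\}$, and $\mathcal M=\{j:f_j\ne0\}$. Our target is the list of nonempty sets $\mathcal M_k$, counted with multiplicity and taken up to order.

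We fix an orthonormal basis $1,\psi_1,\psi_2,\dots$ of $L^2[0,1]$ with $\sup_i\|\psi_i\|_\infty\le\bar\psi$, for example the cosine basis. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $\mathbf I$ is the identity.

### 2.1. Generalized correlation matrix

Let $\Sigma=\operatorname{cov}(y)$ be nonsingular, and define

$$\Omega_j=\int_0^1\Sigma^{-1/2}f_j(t)f_j(t)^\top\Sigma^{-1/2}\,dt,\qquad r_j=\operatorname{rank}\Omega_j,\qquad \operatorname{rk}(T)=\operatorname{rank}\sum_{j\in T}\Omega_j .$$

For independent uniform predictors, the eigenvalues of $\Omega_j$ are the squared canonical correlations between $y$ and functions of $x_j$. The size of $\Omega_j$ shows whether $x_j$ is active. Its rank carries information about the equations.

We say that the model has *distinct shapes* if, for each $j$, the nonzero functions among $m_{1j},\dots,m_{Kj}$ are linearly independent. This holds almost surely if they are drawn from a joint density on a function space of dimension at least their number. Any representation (2) has at least $\sum_jr_j$ nonzero components, and a system (1) with distinct shapes attains this minimum.

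Throughout, $\ell=\lfloor\log_2r\rfloor+2$. In the next theorem we assume that the $f_j$ are determined by the distribution of $(x,y)$, as they are for sparse models under Condition (C1) below.

**Theorem 1:** *Suppose that the model has distinct shapes and that each predictor enters at most $r$ equations.*

*(a) Suppose that every set of at most $r\ell$ columns of $B$ is linearly independent, which is automatic in model (1). Then*

$$\operatorname{rk}(T)=\#\{k:\mathcal M_k\cap T\ne\emptyset\}\qquad\text{for }|T|\le\ell, \tag{3}$$

*and these ranks determine the list of nonempty active sets. For every $r$, the ranks with $|T|\le\ell-1$ do not suffice in general.*

*(b) In model (1), an invertible $\Gamma'$ belongs to a system with distinct shapes and the same distribution if and only if, after reordering its columns,*

$$\gamma_k'\in\operatorname{span}\{\gamma_l:\mathcal M_l\subseteq\mathcal M_k\},\qquad k=1,\dots,q.$$

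Thus $\gamma_k$ is identified up to scale exactly when $\mathcal M_k$ contains the active set of no other equation. All of $\Gamma$ is identified, up to order and scale, exactly when no active set contains another. This is the separating condition familiar from the design of experiments [21].

### 2.2. Screening method

Let $s$ be an upper bound on $\sum_jr_j$; the number of nonzero components is one such bound. With $\tau$ as in the abstract, put

$$d=\lceil\tau^{-1/(2\alpha)}\rceil,\qquad D=\lceil(sn\log n)^{1/(2\alpha)}\rceil\ge d .$$

We use $D$ basis functions to adjust for predictors and only $d$ to test them.

Split the sample into three parts of size $n_0=\lfloor n/3\rfloor$. Compute the sample covariance $\hat\Sigma$ of $y$ from part 0. For parts $u=1,2$, let $Y^{(u)}$ be the sample matrix of $\hat\Sigma^{-1/2}y$, and let $\Psi_j^{(u)}$ be the column-centered sample matrix of $(\psi_1(x_j),\dots,\psi_D(x_j))$.

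Given a set $A$, regress $Y^{(u)}$ on $\Psi^{(u)}_A$ by least squares. Define the $D\times q$ matrix $Z_j^{(u)}(A)$ as the fitted coefficient block if $j\in A$, and as $n_0^{-1}\Psi_j^{(u)\top}$ times the residual matrix if $j\notin A$. A superscript $\circ$ keeps the first $d$ rows of each block, and a set subscript stacks blocks.

Write $H(U,V)=(U^\top V+V^\top U)/2$. Let $\hat H_T(A)$ be the smaller in dimension of

$$H\big(Z_T^{(1)\circ},Z_T^{(2)\circ}\big)\quad\text{(column form)},\qquad H\big(Z_T^{(1)\circ\top},Z_T^{(2)\circ\top}\big)\quad\text{(row form)},$$

with ties going to the column form. As with the cross products in [22], using two independent parts removes the bias due to noise. The screening index is

$$\hat\omega_j(A)=\lambda_{\max}\{\hat H_{\{j\}}(A)\}.$$

Start from $A=\emptyset$. For $t=0,1,\dots,\lceil2\log_2n\rceil$, put $\lambda=\max(2^{-t},C_1\tau)$ and carry out two steps.

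*Step 1.* Repeat $N$ times: add to $A$ all $j\notin A$ with $\hat\omega_j(A)>\lambda$.

*Step 2.* Remove from $A$ all $j\in A$ with $\hat\omega_j(A)\le\lambda$.

The final set is $\widehat{\mathcal M}$, and $N$ and $C_1$ are constants. The iteration is related to forward–backward selection [23] and to hard thresholding with decreasing thresholds [24].

### 2.3. Separating the equations

Estimate $\operatorname{rk}(T)$ by the number of eigenvalues of $\hat H_T(\widehat{\mathcal M})$ above $C_1\sqrt\ell\,\tau$. For $\emptyset\ne P\subseteq T$, put

$$\chi(T,P)=\sum_{W\subseteq P}(-1)^{|W|+1}\operatorname{rk}\{(T\setminus P)\cup W\}, \tag{4}$$

computed from the estimated ranks. With the true ranks, (4) counts the equations with $\mathcal M_k\cap T=P$. For each $j\in\widehat{\mathcal M}$ we build the sets that contain $j$ through their traces on a growing set $I$.

*Step 3.* Start with $I=\{j\}$ and $\operatorname{rk}(\{j\})$ copies of the trace $\{j\}$.

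*Step 4.* Take $l\in\widehat{\mathcal M}\setminus I$ and treat the distinct traces one at a time. Among those not yet treated, repeatedly choose a predictor on which they disagree and keep the smaller side, until one trace $P$ remains. Let $T$ be the set of chosen predictors, and put

$$z(P)=\chi\big(T\cup\{j,l\},(P\cap T)\cup\{j,l\}\big)-\sum_{P'\text{ treated},\ P'\cap T=P\cap T}z(P').$$

When all traces have been treated, add $l$ to $z(P)$ copies of each $P$, and add $l$ to $I$.

*Step 5.* Repeat Step 4 until $I=\widehat{\mathcal M}$. Output the sets whose smallest element is $j$.

Choices are made by a fixed rule. Each procedure stops with empty output if a required inverse does not exist, a count is inconsistent, or $|\widehat{\mathcal M}|>s$.

### 2.4. Systems with shared shapes

If some equations share shapes, (3) can fail. For model (1) we then replace Steps 3–5 by a feasibility test. Here $r$ only needs to bound $\max_jr_j$.

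Put $\eta=C_1\tau$ and $G_T=\hat H_T(\widehat{\mathcal M})+\eta\mathbf I$ for $|T|\le2$, now using the column form if $q\le d$ and the row form if $q>d$. Fix $j\in\widehat{\mathcal M}$ and let $Q_j=G_{\{j\}}/\eta$. For $l\ne j$ let

$$Q_l=G_{\{l\}}/\eta\quad(q\le d),\qquad Q_l=G_{\{j\}}^{1/2}\,[G_{\{j,l\}}^{-1}]_{jj}\,G_{\{j\}}^{1/2}\quad(q>d),$$

where $[\cdot]_{jj}$ is the diagonal block of $j$. With $\kappa$ from Section 2.5, put $\Lambda=\sqrt{6\kappa}$ and $\epsilon_r=1/(50\Lambda^3r^4)$. A set $P$ with $j\in P\subseteq I$ is *admissible on $I$* if some matrices $\mathbf U,\mathbf V$ satisfy

$$\begin{gathered}\langle\mathbf U,\mathbf V\rangle\ge\tfrac12,\qquad\|\mathbf U\|_F,\|\mathbf V\|_F\le\Lambda,\\ \operatorname{tr}(\mathbf U^\top Q_l\mathbf U)\le\Lambda^2\ \ (l\in I\setminus P),\qquad\operatorname{tr}(\mathbf V^\top Q_l^{-1}\mathbf V)\le\epsilon_r^2\ \ (l\in P).\end{gathered}\tag{5}$$

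This is a semidefinite feasibility problem, and the proof leaves room for a small relative error in solving it.

Start with $I=P=\{j\}$ and add the other predictors to $I$ one at a time. Each time, extend every retained set in both possible ways and retain the admissible ones. Stop if more than $r^2$ remain or some $G_T$ is not positive definite. Let $\widehat{\mathcal C}$ be the union over $j$ of the final lists.

### 2.5. Theoretical properties

The basis, $\alpha\ge1$ and $\kappa\ge2$ are fixed. The quantities $p,q,K,s$ and $r\le s$ may depend on $n$. We use the following conditions.

**(C1)** For every $A$ with $|A|\le s\log n$ and all $g_j\in L^2[0,1]$ with integral zero,
$$\kappa^{-1}\sum_{j\in A}\|g_j\|_2^2\le\operatorname{var}\Big\{\sum_{j\in A}g_j(x_j)\Big\}\le\kappa\sum_{j\in A}\|g_j\|_2^2 .$$

**(C2)** For all $v\in\mathbb R^q$, both $E\exp\{v^\top\Sigma^{-1/2}(y-Ey)\}$ and $E\{\exp(v^\top\Sigma^{-1/2}e)\mid x\}$ are at most $\exp(\kappa|v|^2/2)$.

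**(C3)** For every $j$, unit vector $v$ and integer $h\ge1$, the coefficients $\theta_i$ of $v^\top\Sigma^{-1/2}f_j$ in the basis satisfy $\sum_{i>h}\theta_i^2\le\kappa h^{-2\alpha}$.

**(C4)** $\sum_jr_j\le s$, $\ p\ge n$, $\ q=o(n)$ and $sD\log p\,\log^4n\le n$.

Condition (C1) is a sparse Riesz condition. It allows an active predictor to have no marginal effect. Condition (C2) allows heteroscedastic and confounded errors, and (C3) is a smoothness condition. Condition (C4) permits $\log p$ and $s$ to be powers of $n$. The next two conditions concern the signal.

**(C5)** $\operatorname{tr}\Omega_j\ge C_2r_j\tau$ for all $j$.

**(C6)** Each predictor enters at most $r$ equations, and the Gram matrix of its nonzero components has smallest eigenvalue at least $\rho^2$. Moreover, $|\Sigma^{-1/2}Bv|^2\ge|v|^2/\kappa$ for every $v$ with at most $r\ell$ nonzero entries.

In model (1), the last part of (C6) holds whenever $\operatorname{cov}\{\sum_jm_j(x_j)+\varepsilon\}\preceq\kappa\mathbf I$. It places no restriction on the sparsity, cycles or condition number of $\Gamma$.

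There are constants $N,C_1,C_2,C_3$, depending only on $\alpha,\kappa,\bar\psi$, for which Theorems 2–4 hold. The convergence is uniform over the models satisfying their conditions.

**Theorem 2:** *Under Conditions* (C1)–(C5), $P(\widehat{\mathcal M}=\mathcal M)\to1$.

Theorem 2 does not need distinct shapes, so it applies to the general additive model with multivariate response. Our main result is the following.

**Theorem 3:** *Suppose that Conditions* (C1)–(C4) *and* (C6) *hold with $\rho^2\ge C_3\sqrt\ell\,\tau$. With probability tending to one, Steps 1–5 output exactly the list of nonempty active sets $\mathcal M_k$, with multiplicities. They use $O(\log n)$ least squares fits and at most $5s^2r^2$ rank estimates.*

Consequently, any estimator built from the selected exclusion restrictions agrees, with probability tending to one, with the same estimator built from the true ones.

For the next result, call the $k$th equation of (1) *$\rho$-distinct* if $\operatorname{var}(\gamma_k^\top y)\le\kappa$, the $k$th column of $B$ satisfies $B_k^\top\Sigma^{-1}B_k\le\kappa$, and for each $j\in\mathcal M_k$ the $L^2$ distance from $m_{kj}$ to $\operatorname{span}\{m_{lj}:l\ne k\}$ is at least $\rho$.

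**Theorem 4:** *In model (1), suppose that Conditions* (C1)–(C5) *hold and $\max_jr_j\le r$. With probability tending to one, $\widehat{\mathcal C}$ has at most $r^2|\mathcal M|$ members and contains the active set of every nonempty equation that is $\rho$-distinct with $\rho^2\ge C_3r^8\tau$.*

The remaining equations may be linear or share shapes in any way. Finally, the level $\tau$ cannot be lowered.

**Theorem 5:** *Let $n,p,q,s$ satisfy* (C4), *and let $n$ be large. There is a finite family of models (1), each with one active predictor $J$, such that every procedure returning a set $\hat A$ of at most $\nu_n$ predictors has*

$$\min_{\text{models}}P(J\in\hat A)\le2\,\nu_n^{1/2}p^{-3/8}.$$

*These models satisfy* (C1)–(C4), *and* (C6) *with $r=1$ and $\rho^2=\tau/16$. Their nonempty equation is $\rho$-distinct, and $\operatorname{tr}\Omega_J\ge\tau/32$.*

Theorem 2 is therefore minimax rate optimal, and so are Theorems 3 and 4 for bounded $r$. For growing $r$, Theorem 3 is within a factor $\sqrt\ell$ of the lower bound. In the first term of $\tau$, $q$ and $\log p$ add, so up to $\log p$ responses can be included without changing the rate.

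## 3. Examples

The following examples illustrate Theorem 1 analytically.

**Example 1:** Place the right-hand sides of Example 4 of [6] in a simultaneous system with an arbitrary invertible $\Gamma$. Up to intercepts and a monotone rescaling of the predictors,

$$\begin{aligned}\gamma_1^\top y&=2x_1^2+x_2+\varepsilon_1,&\gamma_2^\top y&=x_1+3\sin(\pi x_3/2)+\varepsilon_2,\\ \gamma_3^\top y&=x_2^2/3+e^{x_3}/2+\varepsilon_3,&\gamma_4^\top y&=x_4^2+2x_5+\varepsilon_4.\end{aligned}$$

For generic $\Gamma$, every response depends on all five predictors. The first three equations have no valid instrument. The shapes are distinct, however, and none of the sets $\{1,2\},\{1,3\},\{2,3\},\{4,5\}$ contains another. So these sets and $\Gamma$ are identified up to order and scale.

Suppose also that equation $k$ is normalized on $y_k$ and that the product of coefficients around each feedback cycle is less than one in absolute value. Then, as in [12], the order is identified too, since the true assignment uniquely maximizes $\prod_k|\Gamma_{\pi(k)k}|$.

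**Example 2:** Let the active sets be all subsets of size $\lfloor a/2\rfloor$ of $a$ predictors, with distinct shapes. Then $a$ predictors identify a system of $q=\binom a{\lfloor a/2\rfloor}$ equations, and by Sperner's theorem no larger system is possible. In a linear system, the classical order condition [7] requires at least $q-1$ excluded predictors per equation.

**Example 3:** In Example 6 of [6], all three equations use the same four functions with different coefficients, so the shapes are not distinct. Gaussian elimination gives an equivalent system with at most two predictors per equation. The union $\mathcal M$ is identified, but the individual sets are not. Some assumption like ours is therefore needed.

## 4. Conclusion and discussion

With distinct shapes, the ranks of generalized correlation matrices reveal which predictors enter which equations. Under our regularity conditions and for bounded $r$, this information can be extracted in polynomial time at the signal level of ordinary screening.

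The results have limitations. Distinct shapes is an identifying assumption: a predictor that acts on two equations through proportional functions has rank one, like a predictor that acts on one. Smoothness forces $\rho^2=O(r^{-2\alpha})$ when a predictor enters $r$ equations, so large $r$ needs large samples. The tuning uses $\alpha,\kappa,s$ and $r$, the constants are not optimized, and we report no numerical study. We do not know whether the factors $\sqrt\ell$ and $r^8$ can be removed.

## Appendix. Proofs

Write $L=\log p$. The letter $C$ denotes constants depending only on $\alpha,\kappa,\bar\psi$. The definitions and (C4) give

$$\sqrt{(q+L)(d+L)}/n\le\sqrt2\,\tau,\qquad d^{-2\alpha}\le\tau,\qquad 1/n\le\tau\to0. \tag{6}$$

### A.1. Proof of Theorem 1

(a) Let $\mathcal K_j=\{k:j\in\mathcal M_k\}$, and let $M_j$ be the positive definite Gram matrix of $(m_{kj})_{k\in\mathcal K_j}$. Then

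$$\Omega_j=\Sigma^{-1/2}B_{\mathcal K_j}M_jB_{\mathcal K_j}^\top\Sigma^{-1/2}. \tag{7}$$

The range of $\sum_{j\in T}\Omega_j$ is therefore spanned by the vectors $\Sigma^{-1/2}B_k$ with $k\in\bigcup_{j\in T}\mathcal K_j$. There are at most $r\ell$ of them, which proves (3).

The number of equations avoiding a set $W$ with $|W|\le\ell$ is $K-\operatorname{rk}(W)$. By inclusion–exclusion, in which $K$ cancels, (4) counts the equations with $\mathcal M_k\cap T=P$.

Run Steps 3–5 on $\mathcal M$ with the true ranks. We claim that the current traces are the sets $\mathcal M_k\cap I$, $k\in\mathcal K_j$, with multiplicity. This is true at the start. In Step 4 there are at most $r$ traces and each choice at least halves their number, so $|T\cup\{j,l\}|\le\ell$. The value of $\chi$ counts the equations containing $j$ and $l$ whose trace agrees with $P$ on $T$. The only untreated trace of this kind is $P$. By induction, $z(P)$ is the number of equations with trace $P$ that contain $l$, and the claim is preserved. Hence the output is correct.

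Each value of $\chi$ uses at most $2^\ell\le4r$ ranks, so at most $5|\mathcal M|^2r^2$ are used in all.

For the last assertion, take two systems of $2^{\ell-1}$ equations with distinct shapes. Let their active sets be the even and the odd subsets of $\{1,\dots,\ell\}$, respectively. Each predictor enters $2^{\ell-2}\le r$ equations. A proper subset $T$ is avoided by equally many even and odd sets, so the two systems have the same $\operatorname{rk}(T)$.

(b) Write $\gamma'_k=\sum_lc_{kl}\gamma_l$, so that $m'_{kj}=\sum_lc_{kl}m_{lj}$. If the new system has distinct shapes, then by (a) we can reorder it so that $\mathcal M'_k=\mathcal M_k$. For $j\notin\mathcal M_k$, linear independence forces $c_{kl}=0$ whenever $j\in\mathcal M_l$. Thus $c_{kl}\neq0$ implies $\mathcal M_l\subseteq\mathcal M_k$.

Conversely, this property gives $\mathcal M'_k\subseteq\mathcal M_k$. Since $(c_{kl})$ is invertible, the functions $m'_{kj}$, $k\in\mathcal K_j$, span a space of dimension $|\mathcal K_j|$. They are therefore linearly independent. ∎

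### A.2. Lemmas

Call a random array $W$ *$\sigma^2$-sub-Gaussian* if $E\exp\langle V,W\rangle\le\exp(\sigma^2\|V\|_F^2/2)$ for all arrays $V$ of the same shape.

**Lemma 1:** *Let $k\le h$. For $j=1,\dots,m$ and $u=1,2$, let $Z_j^{(u)}=F_j^{(u)}+W_j^{(u)}$ and $\bar Z_j$ be $h\times k$ matrices, with $F_j^{(u)}$ and $\bar Z_j$ fixed. Suppose that the arrays $(W_j^{(1)})_j$ and $(W_j^{(2)})_j$ are independent and $\sigma^2$-sub-Gaussian. With probability at least $1-Ce^{-t}$, there are $\xi_j\ge0$ such that*

$$\tfrac12\bar Z_j^\top\bar Z_j-\xi_j\mathbf I\preceq H(Z_j^{(1)},Z_j^{(2)})\preceq\tfrac32\bar Z_j^\top\bar Z_j+\xi_j\mathbf I,$$

$$\sum_j\xi_j\le3\sum_{u,j}\|F_j^{(u)}-\bar Z_j\|_F^2+C\sigma^2\sqrt{(mk+t)(mh+t)}.$$

**Proof:** Let $\Pi_j$ project onto the span of the columns of $F_j^{(1)}$ and $F_j^{(2)}$, which has dimension at most $2k$. Drop the index $j$ and put $E_u=F^{(u)}-\bar Z+\Pi W^{(u)}$. For a unit vector $v$,

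$$v^\top Hv=\langle(\bar Z+E_1)v,(\bar Z+E_2)v\rangle+v^\top W^{(1)\top}\Pi^\perp W^{(2)}v.$$

The first term differs from $|\bar Zv|^2$ by at most $\frac12|\bar Zv|^2+\frac32(\|E_1\|^2+\|E_2\|^2)$. So we may take

$$\xi=3\sum_u\big(\|F^{(u)}-\bar Z\|_F^2+\|\Pi W^{(u)}\|^2\big)+\|W^{(1)\top}\Pi^\perp W^{(2)}\|.$$

Up to a factor 2, these operator norms are attained on a $1/4$-net of the unit sphere of $\mathbb R^k$ with at most $9^k$ points. Fix net points $v_j^{(u)}$. The stacked vectors $w_u=(W_j^{(u)}v_j^{(u)})_j$ are independent and $\sigma^2$-sub-Gaussian.

Let $\Pi$ now be the block diagonal projection and $t'=t+2mk\log9$. Outside an event of probability $Ce^{-t'}$,

$$|\Pi w_u|^2\le C\sigma^2(mk+t'),\qquad|w_2|^2\le C\sigma^2(mh+t'),\qquad|\langle w_1,\Pi^\perp w_2\rangle|\le\sigma|w_2|\sqrt{2t'}.$$

The first two are the usual norm bounds for a sub-Gaussian vector, and the third follows by conditioning on $w_2$. A union bound over the $9^{2mk}$ choices of net points completes the proof. ∎

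We can apply Lemma 1 to transposes, and can pad with zero rows if $k>h$.

**Whitening.** By (C2), $q=o(n)$ and [25, Theorem 4.6.1], we have $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$ with probability tending to one. From now on we condition on part 0 and assume this event.

Let $\Theta_j$ be the $D\times q$ matrix of the first $D$ coefficients of $\hat\Sigma^{-1/2}f_j$. Let $\tilde\Omega_j$ be $\Omega_j$ with $\hat\Sigma$ in place of $\Sigma$; their ordered eigenvalues agree within a factor 2. By (C3), the coefficients beyond the $h$th contribute to $\tilde\Omega_j$ a positive semidefinite matrix of norm at most $2\kappa h^{-2\alpha}$, whose range lies in that of $\tilde\Omega_j$. In particular, with $r_I=\sum_{j\in I}r_j$,

$$\|\Theta_I\|_F^2-\|\Theta_I^\circ\|_F^2\le2\kappa\tau r_I. \tag{8}$$

Also $\Omega_j\preceq\kappa\mathbf I$ by (C1), so $\|\Theta\|_F^2\le2\kappa s$.

**The design.** Let $S$ be the covariance matrix of the $pD$ basis variables, and let $\hat S^{(u)}=\Psi^{(u)\top}\Psi^{(u)}/n_0$. Let $\mathrm{Rem}^{(u)}$ be the sample matrix of the part of $\hat\Sigma^{-1/2}\sum_jf_j(x_j)$ beyond the $D$th coefficients, centered at its expectation.

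**Lemma 2:** *With probability tending to one, for $u=1,2$, we have $\|\mathrm{Rem}^{(u)}\|_F\le1$ and $\max_{|A|\le s\log n}\|\hat S_{AA}^{(u)}-S_{AA}\|=o(1)$.*

**Proof:** By (C1) and (C3), $E\|\mathrm{Rem}^{(u)}\|_F^2\le2\kappa^2nsD^{-2\alpha}\le2\kappa^2/\log n$. Markov's inequality gives the first claim.

For the second we use [26, Theorem 1.1], which states the following. Let $X_1,\dots,X_m$ be independent copies of a vector $X\in\mathbb R^{N'}$ with coordinates bounded by $K'$, and let $\mathcal T\subseteq\{\theta:\|\theta\|_1\le\sqrt{s'}\}$. Suppose that $\delta$ is below an absolute constant and $m\ge c_0K'^2\delta^{-2}s'\log(eN')\log^2(s'K'^2/\delta)$. Then, with probability at least $1-2\exp\{-\delta^2m/(s'K'^2)\}$,

$$\sup_{\theta\in\mathcal T}\Big|m^{-1}\sum_i\langle\theta,X_i\rangle^2-E\langle\theta,X\rangle^2\Big|\le c_1\delta\Big(1+\sup_{\theta\in\mathcal T}E\langle\theta,X\rangle^2\Big).$$

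Apply this to the basis variables centered at their expectations, with $\mathcal T$ the unit vectors supported on at most $s\log n$ blocks. Take $s'=sD\log n$ and $\delta=(\log n)^{-1/4}$. The sample size requirement follows from (C4). By Hoeffding's inequality, centering at the sample mean instead changes the quadratic form by $O_P(s'L/n)=o_P(1)$, uniformly on $\mathcal T$. ∎

We now also condition on the predictors and assume the event of Lemma 2. Call a set *small* if it has at most $(s\log n)/3$ elements.

For small $A$, let $\bar\Theta$ minimize $\langle\Theta-\bar\Theta,S(\Theta-\bar\Theta)\rangle$ among arrays supported on $A$. Call the minimum $R=R(A)$ and put $\Xi=\Theta-\bar\Theta$. Define $\bar Z_j=\bar\Theta_j$ for $j\in A$ and $\bar Z_j=(S\Xi)_j$ for $j\notin A$. Then $(S\Xi)_A=0$, and (C1) gives

$$\|\Theta_{A^c}\|_F^2\le\|\Xi\|_F^2\le\kappa R,\qquad R\le\kappa\|\Theta_{A^c}\|_F^2. \tag{9}$$

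For small $J$ disjoint from $A$, adding $\bar Z_J/\kappa$ to $\bar\Theta$ shows that

$$\|\bar Z_J\|_F^2\le\kappa\{R(A)-R(A\cup J)\}. \tag{10}$$

For any small $J$, we have $Z_J^{(u)}(A)=\mathcal LY^{(u)}$, where $\mathcal L$ depends only on the predictors, annihilates constants and satisfies $\|\mathcal L\|^2\le C/n$. Hence $Z_J^{(u)}(A)=F_J^{(u)}+W_J^{(u)}$, where $F_J^{(u)}$ is the conditional mean and the $W_J^{(u)}$ are independent and $C/n$-sub-Gaussian.

Put $\mathcal E=(\hat S-S)\Xi$, omitting $u$. Apart from the term $\mathcal L\,\mathrm{Rem}$, the difference $F_j-\bar Z_j$ equals $(\hat S_{AA}^{-1}\mathcal E_A)_j$ for $j\in A$, and $\mathcal E_j-\hat S_{jA}\hat S_{AA}^{-1}\mathcal E_A$ for $j\notin A$. By Lemma 2 and (9),

$$\|F_J^{(u)}-\bar Z_J\|_F^2\le o(1)R+C/n. \tag{11}$$

**Lemma 3:** *Let $\Delta=|A\triangle\mathcal M|$. With probability tending to one, for all small $A$ and $J$ and all $I\subseteq\mathcal M$,*

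$$\sum_{j\in J}\hat\omega_j(A)\le\tfrac32\|\bar Z_J\|_F^2+C\tau(|J|+\Delta)+o(1)R, \tag{12}$$

$$\langle\Theta_I^\circ,\bar Z_I^\circ\rangle^2\le\|\Theta_I^\circ\|_F^2\Big\{2\sum_{j\in I}r_j\max(\hat\omega_j(A),0)+C\tau(r_I+\Delta)+o(1)R\Big\}. \tag{13}$$

**Proof:** We may assume that $J$ and $I$ are nonempty. For (12), apply Lemma 1 with $m=|J|$, $\{k,h\}=\{q,d\}$ and $t=4(|J|+\Delta)L$, and use (6) and (11). At most $p^{a+b}$ pairs $(A,J)$ have $|J|=a$ and $\Delta=b$, so the total failure probability tends to zero.

For (13), suppose $q\le d$, and let $P_j$ project onto the row space of $\Theta_j^\circ$. If $q>d$, use the column space and multiply from the left. Since $P_j$ has rank at most $r_j$,

$$\langle Z_j^{(1)\circ}P_j,Z_j^{(2)\circ}P_j\rangle=\operatorname{tr}(P_j\hat H_{\{j\}})\le r_j\max(\hat\omega_j,0).$$

Regard $(Z_j^{(u)\circ}P_j)_{j\in I}$ as one vector in a space of dimension $h\le r_I\max(q,d)$. Apply Lemma 1 with $m=k=1$ and $t=4(|I|+\Delta)L$. By (6) and (11), $\sum_{j\in I}\|\bar Z_j^\circ P_j\|_F^2$ is at most the expression in braces. Since $\Theta_j^\circ P_j=\Theta_j^\circ$, the Cauchy–Schwarz inequality gives (13). The union bound is the same as before. ∎

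### A.3. Proof of Theorem 2

We work on the event of Lemma 3. Fix a round with threshold $\lambda$. Let $w\le s$ be the sum of $r_j$ over those $j$ with $\|\Theta_j\|_F^2<32\kappa^2r_j\lambda$, and put

$$\Phi(A)=R(A)+\lambda|A\setminus\mathcal M|,\qquad V(A)=\Phi(A)+\lambda w.$$

For $I\subseteq\mathcal M$ we have

$$\lambda r_I\le\lambda w+\|\Theta_I\|_F^2/(32\kappa^2). \tag{14}$$

Together with (9), this gives $\lambda\Delta\le V$.

Let $\delta\le1/2$ be a constant chosen below. Take $C_1$ so large that $2\kappa\tau\le\delta\lambda$ and that, for large $n$, Lemma 3 has the following two consequences. If $J$ is small and $\hat\omega_j>\lambda$ on $J$, then

$$\lambda|J|\le3\|\bar Z_J\|_F^2+2\delta V. \tag{15}$$

If $I\subseteq\mathcal M$ and $\hat\omega_j\le\lambda$ on $I$, then

$$|\langle\Theta_I^\circ,\bar Z_I^\circ\rangle|\le\|\Theta_I^\circ\|_F\,(3\lambda r_I+\delta V)^{1/2}. \tag{16}$$

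Suppose that the round starts with $V=V_0\le C's\lambda$ for some constant $C'$.

*Forward sweeps.* Let $J$ be the added set. By (15) and (10), every small subset of $J$ has at most $(3\kappa+1)V/\lambda$ elements. As long as $V=O(s\lambda)$, this shows that $J$ itself is small, and that the new value of $V$ is at most $5\kappa V$. Thus $V\le(5\kappa)^NV_0$ during all $N$ sweeps, and all sets that occur have size $O(s)$.

Let $I=\mathcal M\setminus(A\cup J)$ and $R^+=R(A\cup J)$. Since $(S\Xi)_A=0$,

$$R=\langle\Theta_J,\bar Z_J\rangle+\langle\Theta_I,\bar Z_I\rangle.$$

Bound the first term by (9) and (10). Bound the first $d$ rows of the second term by (16) and (9), and its other rows by (8) and (10). This gives

$$R\le\sqrt{\kappa R}\,\Big\{\sqrt{\kappa(R-R^+)}+(3\lambda r_I+\delta V)^{1/2}+(\delta\lambda r_I)^{1/2}\Big\}.$$

Hence $R\le2\kappa^2(R-R^+)+16\kappa\lambda r_I+4\kappa\delta V$. By (14) and (9), $16\kappa\lambda r_I\le16\kappa\lambda w+R/2$. Therefore

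$$R^+\le\{1-1/(4\kappa^2)\}R+8\lambda w+2\delta V.$$

After $N$ sweeps,

$$R\le\big[\{1-1/(4\kappa^2)\}^N+8\kappa^2\delta(5\kappa)^N\big]V_0+32\kappa^2\lambda w. \tag{17}$$

*Backward sweep.* Let $J$ be the set of inactive predictors that are kept, and $I$ the set of active predictors that are removed. On $J$ we have $\bar Z_j=-\Xi_j$, so (15) and (9) give $\lambda|J|\le3\kappa R+2\delta V$.

On $I$ we have $\Theta_j=\bar Z_j+\Xi_j$, so (16) gives $\|\Theta_I^\circ\|_F\le(3\lambda r_I+\delta V)^{1/2}+\sqrt{\kappa R}$. By (8),

$$\|\Theta_I\|_F^2\le7\lambda r_I+2\delta V+2\kappa R.$$

By (14), $\|\Theta_I\|_F^2\le C(\lambda w+\delta V+R)$. By (9), the set $A'$ at the end of the round then satisfies $\Phi(A')\le C(R+\lambda w+\delta V)$, where $C$ depends only on $\kappa$.

Insert (17), and choose first $N$ large and then $\delta$ small. If the round started from $A$, we obtain

$$\Phi(A')\le\tfrac14\Phi(A)+C_4\lambda w, \tag{18}$$

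with $C_4\ge\kappa^2$ depending only on $\kappa$.

*Conclusion.* Initially $\lambda=1$ and $\Phi\le2\kappa^2s$. The threshold is at most halved between rounds, so (18) shows inductively that every round starts with $\Phi\le4C_4s\lambda$. This justifies the assumption on $V_0$.

By round $\lceil\log_2n\rceil$ the threshold equals $C_1\tau$. By (C5) and (C3), $\|\Theta_j\|_F^2\ge(C_2/2-2\kappa)r_j\tau$, so $w=0$ at this threshold if $C_2$ is large. The remaining rounds reduce $\Phi$ to $O(s\lambda/n^2)<\lambda$. Since $\lambda\Delta\le V=\Phi$, we conclude that $\Delta=0$. ∎

### A.4. Proof of Theorem 3

By (7) and (C6), the nonzero eigenvalues of $\Omega_j$ are at least $\rho^2/\kappa$. Thus (C5) holds for large $C_3$, and $\widehat{\mathcal M}=\mathcal M$ with probability tending to one.

Consider the statistics at the fixed set $A=\mathcal M$, where $R=0$ and $\bar Z=\Theta$. The part of $\tilde\Omega_j$ beyond the $d$th coefficient has norm at most $2\kappa\tau$, and its range lies in that of $\tilde\Omega_j$. So for large $C_3$,

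$$\tilde\Omega_j/2\preceq\Theta_j^{\circ\top}\Theta_j^\circ\preceq\tilde\Omega_j .$$

Let $|T|\le\ell$ and $\mathcal K=\bigcup_{j\in T}\mathcal K_j$. By (7),

$$\sum_{j\in T}\Omega_j\succeq\rho^2\,\Sigma^{-1/2}B_{\mathcal K}B_{\mathcal K}^\top\Sigma^{-1/2}.$$

Hence $\Theta_T^\circ$ has exactly $\operatorname{rk}(T)$ nonzero singular values, and their squares are at least $\rho^2/(4\kappa)$.

Apply Lemma 1 with $m=1$, $\{k,h\}=\{q,|T|d\}$ and $t=6L$. By (6) and (11), $\xi\le C\sqrt\ell\,\tau\le C_1\sqrt\ell\,\tau/2$ for large $C_1$. The first $\operatorname{rk}(T)$ eigenvalues of $\hat H_T(\mathcal M)$ are then at least $\rho^2/(8\kappa)-\xi$, and the others are at most $\xi$. For large $C_3$, the estimated rank is correct with probability at least $1-Cp^{-6}$.

With the true ranks, Steps 3–5 query a nonrandom family of at most $5s^2r^2\le5p^4$ sets. With probability tending to one all these ranks are estimated correctly. The procedure then follows the same path and, by Section A.1, returns the correct list. ∎

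### A.5. Proof of Theorem 4

By Theorem 2 we may take $\widehat{\mathcal M}=\mathcal M$. Let $H_T$ be $\Theta_T^{\circ\top}\Theta_T^\circ$ if $q\le d$, and $\Theta_T^\circ\Theta_T^{\circ\top}$ otherwise. Apply Lemma 1 as in Section A.4, with a union bound over $T\subseteq\mathcal M$, $|T|\le2$. For large $C_1$, with probability tending to one,

$$\tfrac12(H_T+\eta\mathbf I)\preceq G_T\preceq\tfrac32(H_T+\eta\mathbf I). \tag{19}$$

*The true traces are admissible.* Let equation $k$ be $\rho$-distinct and let $j\in\mathcal M_k$. Put $a=\hat\Sigma^{1/2}\gamma_k$, $b=\hat\Sigma^{-1/2}B_k$ and $\beta=\eta/\rho^2$. Then $a^\top b=1$ and $|a|^2,|b|^2\le2\kappa$. For large $C_3$ we have $6\beta\le\epsilon_r^2$.

If $l\notin\mathcal M_k$, then $\Theta_la=0$. If $l\in\mathcal M_k$, then $v^\top\hat\Sigma^{-1/2}f_l$ equals $(v^\top b)m_{kl}$ plus a combination of the other components of $x_l$. Its norm is therefore at least $\rho|v^\top b|$. Since $\eta\ge2\kappa\tau$, (C3) gives

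$$\rho^2bb^\top\preceq\Theta_l^{\circ\top}\Theta_l^\circ+\eta\mathbf I. \tag{20}$$

If $q\le d$, take $\mathbf U=a$ and $\mathbf V=b$. By (19) and (20), $a^\top Q_la\le3\kappa$ for $l\notin\mathcal M_k$, and $b^\top Q_l^{-1}b\le2\beta$ for $l\in\mathcal M_k$. So (5) holds.

If $q>d$, use (20) to write $b=\Theta_l^{\circ\top}g_l+\sqrt\eta\,h_l$ with $|g_l|^2+|h_l|^2\le\rho^{-2}$, for each $l\in\mathcal M_k$. Take

$$\mathbf U=G_{\{j\}}^{-1/2}\Theta_j^\circ a,\qquad\mathbf V=G_{\{j\}}^{1/2}g_j.$$

Then $\langle\mathbf U,\mathbf V\rangle\ge1-\sqrt{2\kappa\beta}\ge1/2$. By (19), $|\mathbf U|^2\le4\kappa$ and $|\mathbf V|^2\le\frac32\{(\sqrt{2\kappa}+\sqrt\beta)^2+\beta\}\le6\kappa$.

For $l\notin\mathcal M_k$, the block of $l$ in $\Theta^\circ_{\{j,l\}}a$ vanishes, so

$$\mathbf U^\top Q_l\mathbf U=a^\top\Theta^{\circ\top}_{\{j,l\}}G_{\{j,l\}}^{-1}\Theta^\circ_{\{j,l\}}a\le4\kappa.$$

For $l\in\mathcal M_k\setminus\{j\}$, the Schur complement formula, evaluated at $g=-g_l$, gives

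$$\mathbf V^\top Q_l^{-1}\mathbf V=\min_g\binom{g_j}{g}^{\!\top}G_{\{j,l\}}\binom{g_j}{g}\le\tfrac32\eta\big(|h_j-h_l|^2+|g_j|^2+|g_l|^2\big)\le6\beta.$$

Finally, $\mathbf V^\top Q_j^{-1}\mathbf V=\eta|g_j|^2\le\beta$. In both cases, $\mathcal M_k\cap I$ is admissible on every $I$ containing $j$.

*At most $r^2$ sets are admissible on any $I$.* By (19), at most $r$ eigenvalues of $Q_j$ exceed $3/2$. Let $\Pi$ project onto their eigenvectors. For a solution of (5), the constraint with $l=j$ gives $\|\Pi^\perp\mathbf V\|_F\le2\epsilon_r$. So $\mathbf U^\top\Pi\mathbf V$ has rank at most $r$ and trace at least $1/4$.

Multiplying $\mathbf U$ and $\mathbf V$ by the leading singular vectors of this matrix, we obtain vectors $\mathbf u_P,\mathbf v_P$ that satisfy the upper bounds in (5), with $\mathbf u_P^\top\Pi\mathbf v_P\ge1/(4r)$.

Let $P\ne P'$ be admissible, say with $l\in P'\setminus P$. Then

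$$|\mathbf u_P^\top\mathbf v_{P'}|\le|Q_l^{1/2}\mathbf u_P|\,|Q_l^{-1/2}\mathbf v_{P'}|\le\Lambda\epsilon_r,$$

and hence $|\mathbf u_P^\top\Pi\mathbf v_{P'}|\le3\Lambda\epsilon_r$. Consider the matrix with entries $(\mathbf u_P^\top\Pi\mathbf v_{P'})(\mathbf u_{P'}^\top\Pi\mathbf v_P)$. It is the entrywise product of two matrices of rank at most $r$, so its rank is at most $r^2$. Its diagonal entries are at least $1/(16r^2)$, and its other entries are at most $3\Lambda^3\epsilon_r<1/(16r^4)$ in absolute value.

With $r^2+1$ admissible sets, this matrix would be strictly diagonally dominant and so nonsingular, a contradiction. The procedure therefore never stops early, and both assertions follow. ∎

### A.6. Proof of Theorem 5

We use the second moment method of nonparametric testing [27]. Write $\tau=\tau_1+\tau_2$ for the two terms of $\tau$, and put $\rho^2=\tau/16$.

Let $x$ be uniform on $[0,1]^p$ and $\varepsilon\sim N(0,\mathbf I)$. Let $\Gamma$ be orthogonal with first column $b$, and let the only nonzero component be $m_{1J}=\rho g$. Then $y=\rho\,b\,g(x_J)+e$ with $e\sim N(0,\mathbf I)$.

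Draw $b$ uniformly from $\{\pm q^{-1/2}\}^q$. If $\tau_1\ge\tau_2$, take $g=d^{-1/2}\sum_{i\le d}\pm\psi_i$ with independent random signs. Otherwise take $g=\psi_1$.

For large $n$ we have $\rho\|g\|_\infty\le1$, because $\tau d\to0$. Also $\rho^2\le h^{-2\alpha}$ for $h<d$, and $\Sigma=\mathbf I+\rho^2bb^\top$. These facts give all the conditions listed in the theorem.

Let $P_0$ be the law of the data when $y=e$, and let $\mathrm{LR}_j$ be the likelihood ratio of the mixture with $J=j$. For an independent copy $(b',g')$, put $\zeta=b^\top b'$ and $\zeta'=\int gg'$. Using $e^z\le1+z+z^2$ for $|z|\le1$,

$$E_0\mathrm{LR}_j^2=E\Big[\int_0^1e^{\rho^2\zeta g(t)g'(t)}dt\Big]^n\le E\exp\big(n\rho^2\zeta\zeta'+n\rho^4\zeta^2\|g\|_\infty^2\big).$$

If $\tau_1\ge\tau_2$, averaging over the signs in $g$ bounds this by $E\exp\{\zeta^2\rho^4(n^2/(2d)+\bar\psi^2nd)\}$. Since $d\le2n^{2/5}$, the exponent is at most $\zeta^2n^2\rho^4/d$ for large $n$. Since $\tau\le2\tau_1$, this is at most $\zeta^2(q+L)/4\le(q\zeta^2+L)/4$.

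If $\tau_1<\tau_2$, the exponent is at most $2n\rho^2|\zeta|\le\frac14\sqrt{(q+L)L}\,|\zeta|\le(q\zeta^2+L)/4$.

The variable $\sqrt q\,\zeta$ is 1-sub-Gaussian, so $Ee^{q\zeta^2/4}\le\sqrt2$. In both cases $E_0\mathrm{LR}_j^2\le\sqrt2\,p^{1/4}$. By the Cauchy–Schwarz inequality, the average of $P(J\in\hat A)$ over the family is

$$E_0\,\frac1p\sum_{j=1}^p\mathrm{LR}_j\,1\{j\in\hat A\}\le\big(\sqrt2\,p^{1/4}\nu_n/p\big)^{1/2}\le2\nu_n^{1/2}p^{-3/8}.\qquad∎$$

## References

[1] Fan J, Lv J. Sure independence screening for ultrahigh dimensional feature space. J R Stat Soc Ser B. 2008;70(5):849–911.

[2] Hall P, Miller H. Using generalized correlation to effect variable selection in very high dimensional problems. J Comput Graph Stat. 2009;18(3):533–550.

[3] Fan J, Feng Y, Song R. Nonparametric independence screening in sparse ultra-high-dimensional additive models. J Am Stat Assoc. 2011;106(494):544–557.

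[4] Li R, Zhong W, Zhu L. Feature screening via distance correlation learning. J Am Stat Assoc. 2012;107(499):1129–1139.

[5] Li X, Cheng G, Wang L, et al. Ultrahigh dimensional feature screening via projection. Comput Stat Data Anal. 2017;114:88–104.

[6] Liu S, Li X, Zhang J. Ultrahigh dimensional feature screening for additive model with multivariate response. J Stat Comput Simul. 2020. doi:10.1080/00949655.2019.1703371.

[7] Koopmans TC, Rubin H, Leipnik RB. Measuring the equation systems of dynamic economics. In: Statistical inference in dynamic economic models. New York: Wiley; 1950.

[8] Chen C, Ren M, Zhang M, et al. A two-stage penalized least squares method for constructing large systems of structural equations. J Mach Learn Res. 2018;19.

[9] Li C, Shen X, Pan W. Inference for a large directed acyclic graph with unspecified interventions. J Mach Learn Res. 2023;24.

[10] Chen L, Li C, Shen X, et al. Discovery and inference of a causal network with hidden confounding. J Am Stat Assoc. 2024;119.

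[11] Zou J, Li W, Lin W. Semiparametric causal discovery and inference with invalid instruments. arXiv:2504.12085.

[12] Rothenhäusler D, Heinze C, Peters J, et al. BackShift: learning causal cyclic graphs from unknown shift interventions. Adv Neural Inf Process Syst. 2015;28.

[13] Gottlieb LA, Neylon T. Matrix sparsification and the sparse null space problem. Algorithmica. 2016;76:426–444.

[14] Guo Z, Zheng M, Bühlmann P. Robustness against weak or invalid instruments: exploring nonlinear treatment models with machine learning. arXiv:2203.12808.

[15] Lachapelle S, Rodríguez López P, Sharma Y, et al. Nonparametric partial disentanglement via mechanism sparsity: sparse actions, interventions and sparse temporal dependencies. arXiv:2401.04890.

[16] Lee I, Jin T, Aragam B. Beyond identifiability: learning causal representations with few environments and finite samples. arXiv:2603.25796.

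[17] Chakrabarty D, Huang Z. Recognizing coverage functions. SIAM J Discrete Math. 2015;29(3):1585–1599.

[18] Wigderson A, Yehudayoff A. Population recovery and partial identification. Mach Learn. 2016;102:29–56.

[19] Comminges L, Dalalyan AS. Tight conditions for consistency of variable selection in the context of high dimensionality. Ann Stat. 2012;40(5):2667–2696.

[20] Butucea C, Stepanova N. Adaptive variable selection in nonparametric sparse additive models. Electron J Stat. 2017;11(1):2321–2357.

[21] Hyttinen A, Eberhardt F, Hoyer PO. Experiment selection for causal discovery. J Mach Learn Res. 2013;14:3041–3071.

[22] Chen SX, Qin YL. A two-sample test for high-dimensional data with applications to gene-set testing. Ann Stat. 2010;38(2):808–835.

[23] Zhang T. Adaptive forward-backward greedy algorithm for learning sparse representations. IEEE Trans Inf Theory. 2011;57(7):4689–4708.

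[24] Ndaoud M. Scaled minimax optimality in high-dimensional linear regression: a non-convex algorithmic regularization approach. arXiv:2008.12236.

[25] Vershynin R. High-dimensional probability. Cambridge: Cambridge University Press; 2018.

[26] Brugiapaglia S, Dirksen S, Jung HC, et al. Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. Appl Comput Harmon Anal. 2021;53:231–269. arXiv:2005.06994.

[27] Ingster YI, Suslina IA. Nonparametric goodness-of-fit testing under Gaussian models. New York: Springer; 2003.
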